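\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{\bf Exact Columnwise Breakdown and Dimension-Free Bias Bounds for the Joint Cellwise MCD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Detectors based on Mahalanobis distances need covariance estimates that survive contamination of their reference samples. For this purpose Zhang, Hu, Peng and Tian introduced joint casewise and cellwise minimum covariance determinant (MCD) estimators for several classes. They proved that the estimates stay bounded when no column of any class contains too many outliers. We strengthen this theorem for the same estimators. The shared structure and all off-diagonal covariances obey a bound that depends on neither the data values nor the dimension. For the cellwise estimator, a mean or a variance can break down if and only if its own column contains more outliers than may be flagged, even when all other columns and classes are arbitrary. Below this threshold we give explicit dimension-free bounds. For balanced classes of size $n$, total sample size $N$, penalties $\lambda_1,\lambda_2$ and bounded clean data, the worst-case largest eigenvalue has exact order $1+nN/(\lambda_1\lambda_2)$ in high dimension. Without the penalty it is exponential in the dimension. The breakdown results and the dimension-free bounds also hold for the output of a polynomial-time procedure that repairs any fit without increasing its objective.
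\end{abstract}

\maketitle

\section{Introduction}

Generated text, hallucinations and adversarial inputs can be screened by comparing their deep representations with those of trusted samples. A common score is the Mahalanobis distance to the nearest reference class \cite{lee,zhang}. Its reliability depends on the estimated means and covariance matrices. Representations have many coordinates, and errors in the reference data may affect entire observations or individual cells \cite{alqallaf}.

The MCD \cite{rousseeuw} treats the first kind of error, and the cellMCD of Raymaekers and Rousseeuw \cite{rr} treats the second. Zhang, Hu, Peng and Tian \cite{zhang} extended both to $K$ classes in dimension $q$, coupled by a penalized Hadamard product. Suppose that class $k$ has $n_k$ rows and must retain at least $h_k>n_k/2$ cells in each column. For clean data in general position, their Theorems 6.3 and 6.4 state that the location and explosion breakdown points are at least
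\begin{equation}\label{eq:beta}
\beta_0=\min_{1\le k\le K}\frac{n_k-h_k+1}{n_k}.
\end{equation}
They also show that at least one of the two estimates fails at $\beta_0$. This parallels Proposition 2 of \cite{rr}. Puchhammer, Wilms and Filzmoser \cite{pwf} obtain the same lower bound for a multi-group mixture with well-separated clusters, with equality for explosion provided that the location has not broken down. Recent cellwise breakdown results for regression appear in \cite{lts,chr}, and \cite{review} surveys the field.

These covariance results have three limitations. They say nothing once a single column of a single class exceeds its allowance of outliers. They assert only finiteness: read quantitatively, the proof in \cite{zhang} bounds the \emph{logarithm} of the largest eigenvalue by a multiple of $q\sum_kn_k$. Finally, they concern a global minimizer, which the algorithms need not find. We remove all three limitations for the joint cellwise estimator. The breakdown proofs in \cite{zhang} use the penalty only as a finite nonnegative term. We use the fact that it grows like a square root, whereas the likelihood cost of disconnecting a variable from the others grows only like a logarithm.

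Several ingredients have precedents. The square-root form of the penalty is due to Guo et al.\ \cite{guo}, and the splitting of the likelihood by columns is Proposition 5 of \cite{rr}. Regularization is known to give data-independent bounds for certain M-estimators of scatter \cite{tyleryi}, and to prevent breakdown of the $\gamma$-lasso precision matrix \cite{gammalasso}. Covariance matrices assembled from pairwise estimates \cite{oc,lohtan} are columnwise by construction, which a joint likelihood is not. Our lower bound uses concentrated outliers, long known to be unfavorable for MCD-type methods in high dimension \cite{rocke,adrover}. The paper makes four contributions.
\begin{enumerate}
\item We bound the shared structure and the off-diagonal part of both joint estimators uniformly over all samples and dimensions.
\item We determine exactly which contamination patterns can break each mean and each variance. In particular, both breakdown points equal $\beta_0$, without general position.
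\item We prove dimension-free bias bounds for the cellwise estimator. Their order is sharp for scatter, and sharp for location when $K$ is fixed. No such bounds hold for the unpenalized cellMCD.
\item We give a polynomial-time procedure whose output has the same breakdown behavior and satisfies the same dimension-free bounds.
\end{enumerate}

Section~\ref{sec:est} recalls the estimators and Section~\ref{sec:alg} describes the procedure. The theorems are stated in Section~\ref{sec:theory}, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Multi-class robust estimation}\label{sec:est}

\subsection{Joint casewise and cellwise MCD estimators}

Class $k$ consists of rows $z_1^{(k)},\dots,z_{n_k}^{(k)}\in\mathbb R^q$, with $n_k\ge2$. Fix integers $n_k/2<h_k\le n_k$, eigenvalue floors $a_k>0$, flagging costs $b_j^{(k)}$ and penalties $\lambda_1,\lambda_2>0$. Write
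\[
N=\sum_kn_k,\qquad n_0=\min_kn_k,\qquad a_0=\min_ka_k,\qquad \lambda=\sqrt{\lambda_1\lambda_2}.
\]
A \emph{fit} assigns to each class a vector $\mu^{(k)}$, a symmetric matrix $\Sigma^{(k)}=(\sigma_{jl}^{(k)})\succeq a_kI$, and a mask $W^{(k)}=(w_{ij}^{(k)})\in\{0,1\}^{n_k\times q}$ with at least $h_k$ ones in each column. We omit the class index when it is clear. Let $A_i=\{j:w_{ij}=1\}$ be the set of retained cells of row $i$, and let $f_j=\sum_i(1-w_{ij})$ count the flagged cells of column $j$. With $\Sigma_A$ denoting a principal submatrix, put
\[
\MD_i^2=(z_i-\mu)_{A_i}^\top\Sigma_{A_i}^{-1}(z_i-\mu)_{A_i}.
\]
An empty row has distance zero and determinant one. The joint cellwise estimator of \cite{zhang} minimizes
\begin{equation}\label{eq:orig}
\begin{split}
&\sum_k\Big\{\sum_i\big[\ln|\Sigma^{(k)}_{A_i}|+|A_i|\ln(2\pi)+\MD_i^2\big]+\sum_jb_j^{(k)}f_j^{(k)}\Big\}\\
&\qquad+\lambda_1\sum_{j\ne l}|\theta_{jl}|+\lambda_2\sum_k\sum_{j\ne l}|\gamma_{jl}^{(k)}|
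\end{split}
\end{equation}
over fits and entrywise factorizations $\Sigma^{(k)}=\Theta\odot\Gamma^{(k)}$ with $\theta_{jj}=1$. The joint casewise estimator minimizes the same function over masks with $h_k$ full rows and $n_k-h_k$ empty rows. Its flagging costs are then constant.

As in the algorithms and convergence theorems of \cite{zhang}, the factors are free optimization variables. That paper also gives a normalization rule for factoring given covariance matrices, which we do not impose as a constraint.

\subsection{Reduced form of the objective}

For $j\ne l$ let $S_{jl}=\sum_k|\sigma_{jl}^{(k)}|$. By the arithmetic--geometric mean inequality, the cheapest factorization satisfies
\begin{equation}\label{eq:factor}
\lambda_1|\theta_{jl}|=\lambda_2\sum_k|\gamma_{jl}^{(k)}|=\lambda\sqrt{S_{jl}},
\end{equation}
as in \cite{guo}. We always use these factors. Set $\kappa_j^{(k)}=b_j^{(k)}-\ln(2\pi a_k)$. Since $\sum_i|A_i|=n_kq-\sum_jf_j$, the objective \eqref{eq:orig} equals, up to an additive constant,
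\begin{equation}\label{eq:L}
\cL=\sum_k\Big\{\sum_i\big[\ln|\Sigma^{(k)}_{A_i}/a_k|+\MD_i^2\big]+\sum_j\kappa_j^{(k)}f_j^{(k)}\Big\}+2\lambda\sum_{j\ne l}\sqrt{S_{jl}}.
\end{equation}
All log-determinants in \eqref{eq:L} are nonnegative. The last sum runs over ordered pairs, and we call that term the \emph{penalty}. We measure row $j$ of the covariance matrices by
\[
\rho_j=\sum_{l:\,l\ne j}\sqrt{S_{jl}},\qquad
R_j^{(k)}=\Big(\sum_{l:\,l\ne j}|\sigma_{jl}^{(k)}|^{1/2}\Big)^2,\qquad
U_j^{(k)}=\sigma_{jj}^{(k)}+R_j^{(k)}.
\]
These quantities satisfy
\begin{equation}\label{eq:row}
\sum_{l:\,l\ne j}|\sigma_{jl}^{(k)}|\le R_j^{(k)}\le\rho_j^2.
\end{equation}

Finally, let $H_j^{(k)}$ be a set of $h_k$ rows on which column $j$ of class $k$ has the smallest variance, with divisor $h_k$. This is the univariate MCD, which is found by sorting. Denote its mean and variance by $m_j^{(k)}$ and $(s_j^{(k)})^2$, and define
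\[
E_j^{(k)}=3+\max\{\kappa_j^{(k)},0\}+\ln^+\!\big((s_j^{(k)})^2/a_k\big),\qquad \ln^+x=\ln\max\{x,1\}.
\]
The only data entering $E_j^{(k)}$ are those of this one column.

\section{Optimization algorithm}\label{sec:alg}

Our main bounds compare a fit with a short list of explicit competitors, so they do not require global optimality. The competitors are obtained by the following \emph{moves}.
\begin{itemize}
\item \emph{Isolation of variable $j$.} In every class $k$, put $y=\sum_{l\ne j}|\sigma_{jl}|/a_k$ and add to $\Sigma$ the matrix
\[
\Delta=\frac1{1+y}\sum_{l:\,l\ne j}|\sigma_{jl}|\,d_ld_l^\top,\qquad d_l=(1+y)e_j-\operatorname{sign}(\sigma_{jl})e_l,
\]
where $e_1,\dots,e_q$ are the coordinate vectors.
\item \emph{Refit of column $j$}, either in one class or in all classes at once. Retain exactly the cells $H_j$ in that column. Set $\mu_j=m_j$, $\sigma_{jj}=\max\{s_j^2,a_k\}$, and $\sigma_{jl}=\sigma_{lj}=0$ for $l\ne j$.
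\item \emph{Inflation at variable $j$ in class $k$.} Add to $\Sigma$ either $a_ke_je_j^\top$ or $vv^\top/U_j$, where $v=\Sigma e_j$.
\end{itemize}
Each of these $q(3K+2)$ moves produces a fit. Indeed, isolation and inflation add positive semidefinite matrices, and a refit gives a block diagonal matrix whose blocks respect the floor.

Let $P_i$ be $\Sigma_{A_i}^{-1}$ padded with zeros to size $q\times q$, and let $u_i=P_i(z_i-\mu)$. Every column has a retained cell, so $\sum_iP_i\succ0$. For fixed $\Sigma$ and $W$, the optimal location is therefore the unique solution of
\begin{equation}\label{eq:normal}
\sum_iu_i=0.
\end{equation}

\begin{definition}[Stable Fit]
A fit is stable if \eqref{eq:normal} holds in every class and no move lowers $\cL$ by more than $n_0$.
\end{definition}

Algorithm~\ref{alg} makes any fit stable. A natural input is the output of the JCELLMCD algorithm of \cite{zhang}.

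\begin{algorithm}[ht]
\caption{Repair procedure for the joint cellwise MCD}\label{alg}
\begin{algorithmic}
\Require The data, the tuning parameters and a fit.
\State Form the diagonal fit by refitting all columns of all classes.
\State Start from whichever of the two fits has the smaller value of $\cL$.
\Repeat
\State In every class, set $\mu\gets(\sum_iP_i)^{-1}\sum_iP_iz_i$.
\State If some move lowers $\cL$ by more than $n_0$, perform one such move.
\Until{no move was performed}
\State \Return the fit, with factors satisfying \eqref{eq:factor}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}\label{sec:theory}

We first show that stable fits include the estimator itself and can be computed. We then determine their breakdown behavior and study the size of the bias.

\subsection{Convergence guarantee}

\begin{theorem}\label{thm:alg}
The joint cellwise and casewise objectives attain their minima, and every cellwise minimizer is stable. Algorithm~\ref{alg} stops after at most $n_0^{-1}\sum_{k,j}h_kE_j^{(k)}$ moves. It returns a stable fit whose objective is no larger than that of its input.
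\end{theorem}

One pass through the loop costs $O(KNq^4)$ arithmetic operations, counting logarithms and square roots as single operations. For fixed tuning parameters, $E_j^{(k)}$ is at most logarithmic in the scale of the data. The operation count is thus polynomial in $N$, $q$ and that logarithm.

\subsection{Finite-sample breakdown property}

The first result places no restriction on the data. Put
\[
L=\frac12+3\ln\Big(1+\frac{3N}{\lambda\sqrt{a_0}}\Big).
\]

\begin{theorem}[Shared Structure]\label{thm:shared}
Take any sample, and any stable fit or casewise minimizer. Then $\rho_j\le NL/\lambda$ for every $j$. Consequently,
\[
\sum_{l:\,l\ne j}|\theta_{jl}|\le\frac{NL}{\lambda_1},\qquad
\sum_k\sum_{l:\,l\ne j}|\gamma_{jl}^{(k)}|\le\frac{NL}{\lambda_2},\qquad
\max_k\big\|\Sigma^{(k)}-\operatorname{diag}\Sigma^{(k)}\big\|_{\mathrm{op}}\le\frac{N^2L^2}{\lambda_1\lambda_2}.
\]
\end{theorem}

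Theorem~\ref{thm:shared} says that $\Theta$ and the off-diagonal covariances have breakdown point one. Only means and variances can become unbounded. To decide which of them do, we give each column its own contamination budget.

\begin{definition}[Columnwise Contamination]
Let $Z^\star$ be a clean sample, and let $\mathbf r=(r_j^{(k)})$ be integers with $0\le r_j^{(k)}\le n_k$. The set $\mathcal C(\mathbf r)$ consists of the samples that differ from $Z^\star$ in at most $r_j^{(k)}$ cells of column $j$ of class $k$, for all $j$ and $k$.
\end{definition}

The model of \cite{zhang} is the case $r_j^{(k)}=r_k$. Its joint breakdown points $\varepsilon^*_{\mathrm{cell},\mu}$ and $\varepsilon_{\mathrm{cell},+}$ are the smallest values of $\max_kr_k/n_k$ at which $\max_k\|\mu^{(k)}\|_2$ and $\max_k\lambda_{\max}(\Sigma^{(k)})$, respectively, are unbounded. Replacing at most $r_k$ rows of class $k$ instead gives $\delta^*_{\mathrm{case},\mu}$ and $\delta_{\mathrm{case},+}$. Implosion is excluded by the floors $a_k$.

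Write $m_j^{\star(k)}$ and $(s_j^{\star(k)})^2$ for the mean and variance of a clean column, with divisor $n_k$. For the observed sample, define
\begin{gather*}
L_j=\min\Big\{L,\max_kE_j^{(k)}\Big\},\qquad G_j^{(k)}=4+9\big(E_j^{(k)}L_jN/n_k\big)^{1/2},\\
V_j^{(k)}=a_k\exp\big(E_j^{(k)}\big)+E_j^{(k)}\exp\big(E_j^{(k)}/2\big)\,L_j\,\frac{n_kN}{\lambda_1\lambda_2}.
\end{gather*}
The next theorem is our main result.

\begin{theorem}[Exact Cellwise Breakdown]\label{thm:cell}
Let $Z^\star$ be arbitrary. Fix a class $k$ and a variable $j$, write $r=r_j^{(k)}$, and omit the superscript $(k)$. The other entries of $\mathbf r$ are unrestricted.
\begin{enumerate}
\item If $r\le n_k-h_k$, then every sample in $\mathcal C(\mathbf r)$ has
\begin{equation}\label{eq:Eclean}
E_j\le3+\max\{\kappa_j,0\}+\ln^+\!\big(2(s_j^\star)^2/a_k\big),
\end{equation}
and each of its stable fits satisfies
\begin{equation}\label{eq:main}
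\sum_{l=1}^q|\sigma_{jl}|\le V_j,\qquad
|\mu_j-m_j^\star|\le\sqrt{\frac{n_k}{h_k-r}}\,\Big(s_j^\star+\sqrt{G_jV_j}\Big).
\end{equation}
Since $L_j\le L$, this gives bounds that involve neither $q$ nor the values in any other column or class.
\item If $r>n_k-h_k$, there is a sequence in $\mathcal C(\mathbf r)$, altering only this column, along which both $|\mu_j|\to\infty$ and $\sigma_{jj}\to\infty$ for every choice of stable fits.
\end{enumerate}
In particular, $\varepsilon^*_{\mathrm{cell},\mu}=\varepsilon_{\mathrm{cell},+}=\beta_0$, both for the joint cellwise estimator and for the output of Algorithm~\ref{alg}.
\end{theorem}

Theorem~\ref{thm:cell} shows that breakdown does not spread between variables or classes. Let $J$ be a nonempty set of variables with $r_j^{(k)}\le n_k-h_k$. Gershgorin's theorem gives
\begin{equation}\label{eq:gersh}
\lambda_{\max}\big(\Sigma_J^{(k)}\big)\le\max_{j\in J}V_j^{(k)},
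\end{equation}
however large $J$ is. If $J$ has this property in every class, the detection score of a test point $z$ obeys
\[
\min_k\,(z-\mu^{(k)})^\top(\Sigma^{(k)})^{-1}(z-\mu^{(k)})\ge\min_k\frac{\|(z-\mu^{(k)})_J\|_2^2}{\max_{j\in J}V_j^{(k)}}.
\]
Corrupting the other features of the reference sample therefore cannot hide a sufficiently large deviation on $J$.

The flagging costs may also depend on the data, as they do in the implementation of \cite{zhang}. The inequalities in part 1 hold sample by sample, so uniform boundedness only requires an upper bound on the single cost $b_j^{(k)}$. Part 2 holds for all costs.

\begin{theorem}[Exact Casewise Breakdown]\label{thm:case}
Let $Z^\star$ be arbitrary and consider the joint casewise estimator. Allow $r_k$ rows of class $k$ to be replaced, and give the other classes any budgets. If $r_k\le n_k-h_k$, then $\mu^{(k)}$ and $\Sigma^{(k)}$ are both bounded. Otherwise both are unbounded. In particular, $\delta^*_{\mathrm{case},\mu}=\delta_{\mathrm{case},+}=\beta_0$.
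\end{theorem}

Thus a class that has been replaced entirely cannot break any other class. We do not claim dimension-free bounds for the casewise means and variances.

\subsection{Order of the maximum bias}

If variable $j$ is within its allowance in every class, then \eqref{eq:Eclean} bounds $L_j$ and the logarithm $L$ drops out. We now show that the remaining factor $n_kN/(\lambda_1\lambda_2)$ is necessary. Here we also allow $\lambda=0$ in \eqref{eq:L}, which gives the cellMCD of \cite{rr} in each class.

\begin{theorem}[Sharp Order]\label{thm:sharp}
Let $n_k=n$, $h_k=h$, $a_k=1$ and $\kappa_j^{(k)}=\kappa>0$ for all $j,k$. Let $Z^\star$ be any sample whose rows have Euclidean norm at most $B$, where $B\ge1$. Let all budgets equal $r$, where $\varepsilon n\le r\le\min\{n-h,\,h-\varepsilon n\}$ and $\varepsilon>0$. Put $\Lambda=nN/\lambda^2\in(0,\infty]$ and
\[
\mathcal B_\Sigma=\sup\max_k\lambda_{\max}(\Sigma^{(k)}),\qquad
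\mathcal B_\mu=\sup\max_{k,j}\big(\mu_j^{(k)}-m_j^{\star(k)}\big)^2,
\]
with suprema over $\mathcal C(\mathbf r)$ and over cellwise minimizers. There are $c,C>0$, depending only on $(\varepsilon,\kappa,B)$, such that whenever $\min\{q,\Lambda\}\ge C$,
\begin{align*}
c\min\{\Lambda,e^{cq}\}&\le\mathcal B_\Sigma\le C\min\{\Lambda,e^{Cq}\},\\
c\min\{\Lambda,e^{cq}\}&\le\mathcal B_\mu\le C\min\{\sqrt K\,\Lambda,e^{Cq}\}.
\end{align*}
\end{theorem}

Setting the common floor to one is a choice of units. Theorem~\ref{thm:sharp} describes two regimes. The worst case grows exponentially with $q$ until $q$ is of order $\ln\Lambda$, and from then on $\mathcal B_\Sigma\asymp\Lambda$. The unpenalized cellMCD never leaves the first regime, although the same threshold $\beta_0$ applies to it. For bounded $\Lambda$, \eqref{eq:gersh} and the floor give $\mathcal B_\Sigma\asymp1$ in every dimension.

\section{Conclusion}\label{sec:concl}

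The penalty of the joint MCD estimators was designed to share information between classes. We showed that it also confines cellwise breakdown to the offending column and removes the dimension from the worst-case bias. Neither property requires global optimization.

The bounds concern worst-case size. They do not assert consistency, and a large penalty shrinks true covariances as well as spurious ones. Two questions about their sharpness remain: whether the factor $\sqrt K$ in the bound on $\mathcal B_\mu$ is needed, and whether the logarithm $L$ in Theorem~\ref{thm:cell} is needed when the other classes are arbitrary.

\appendix
\section{Proofs for results}

When a class $k$ is fixed, we write $n,h,a$ for $n_k,h_k,a_k$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:basic}
Consider row $i$ of a fit. Put $A=A_i$ and $v=\Sigma e_j$.
\begin{enumerate}
\item[(a)] $|\Sigma_A/a|\ge1+\sum_{l\in A}(\sigma_{ll}/a-1)$. In particular, $|\Sigma_A/a|\ge\sigma_{jj}/a$ if $j\in A$.
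\item[(b)] $v_A^\top\Sigma_A^{-1}v_A\le\sigma_{jj}$ and $(v^\top u_i)^2\le\sigma_{jj}\MD_i^2$. If $j\in A$, then $v^\top u_i=z_{ij}-\mu_j$.
\item[(c)] Adding $\Delta\succeq0$ to $\Sigma$ increases $\ln|\Sigma_A|+\MD_i^2$ by at most $\sum_l\ln(1+\Delta_{ll}/a)$.
\item[(d)] If $x_A^\top\Sigma_A^{-1}x_A\le1$, adding $xx^\top$ to $\Sigma$ increases $\ln|\Sigma_A|+\MD_i^2$ by at most $1-(x^\top u_i)^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The eigenvalues of $\Sigma_A/a$ are $1+\nu_l$ with $\nu_l\ge0$, and $\prod(1+\nu_l)\ge1+\sum\nu_l$.

(b) If $j\in A$, then $\Sigma_A^{-1}v_A=(e_j)_A$, which gives the first and last assertions. If $j\notin A$, then $\sigma_{jj}-v_A^\top\Sigma_A^{-1}v_A$ is a positive Schur complement. The middle assertion follows by Cauchy--Schwarz.

(c) The distance cannot increase. Since $\Sigma_A^{-1}\preceq I/a$, Hadamard's inequality gives
\[
\frac{|\Sigma_A+\Delta_A|}{|\Sigma_A|}=\big|I+\Delta_A^{1/2}\Sigma_A^{-1}\Delta_A^{1/2}\big|\le|I+\Delta_A/a|\le\prod_l(1+\Delta_{ll}/a).
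\]

(d) Let $\omega=x_A^\top\Sigma_A^{-1}x_A$. By the matrix determinant lemma and the Sherman--Morrison formula, the change equals $\ln(1+\omega)-(x^\top u_i)^2/(1+\omega)$.
\end{proof}

The second lemma ties the fitted mean and variance to the retained cells of their column.

\begin{lemma}\label{lem:infl}
Consider a stable fit or a casewise minimizer. Fix a class, and let $\bar z_j$ be the mean of the retained cells in column $j$. Then
\begin{equation}\label{eq:infl}
\sum_iw_{ij}(z_{ij}-\mu_j)^2\le U_j\big(4n+12\lambda\sqrt{R_j}\big),\qquad |\mu_j-\bar z_j|\le\frac{4R_j}{\sqrt a}.
\end{equation}
\end{lemma}

\begin{proof}
Inflations and changes of $\mu$ preserve the masks. In both cases, therefore, \eqref{eq:normal} holds and no inflation lowers $\cL$ by more than $n_0\le n$.

Take $x=v/\sqrt{U_j}$ with $v=\Sigma e_j$. By Lemma~\ref{lem:basic}(b), part (d) of that lemma applies to every row. By subadditivity of the square root, adding $xx^\top$ raises the penalty by at most
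\[
\frac{2\lambda}{\sqrt{U_j}}\sum_{l\ne l'}\sqrt{|v_lv_{l'}|}\le\frac{2\lambda}{\sqrt{U_j}}\big(2\sqrt{\sigma_{jj}R_j}+R_j\big)\le6\lambda\sqrt{R_j}.
\]
Hence $\sum_i(v^\top u_i)^2/(2U_j)\le2n+6\lambda\sqrt{R_j}$. Keeping only the rows with $w_{ij}=1$ proves the first inequality.

Next take $x=\sqrt a\,e_l$, which leaves the penalty unchanged. The same argument gives $a\sum_iu_{il}^2/2\le2n$, and so $\sum_i|u_{il}|\le2n/\sqrt a$. Since $u_{ij}=0$ when $w_{ij}=0$,
\[
\sum_iw_{ij}(z_{ij}-\mu_j)=\sum_iw_{ij}\,v^\top u_i=\sigma_{jj}\sum_iu_{ij}+\sum_{l:\,l\ne j}\sigma_{jl}\sum_iw_{ij}u_{il}.
\]
The first term vanishes by \eqref{eq:normal}. The second has absolute value at most $2nR_j/\sqrt a$ by \eqref{eq:row}. Divide by $\sum_iw_{ij}\ge n/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
There are finitely many masks. For fixed masks, every $\ln|\Sigma_{A_i}/a|$ and every $\MD_i^2$ is bounded on a sublevel set of $\cL$. Each column has a retained cell, so Lemma~\ref{lem:basic}(a) bounds all $\sigma_{jj}$, and Lemma~\ref{lem:basic}(b) then bounds all $\mu_j$. The sublevel sets are thus compact and the minima are attained. A minimizer satisfies \eqref{eq:normal}. These facts also hold for $\lambda=0$. No move improves a cellwise minimizer, so it is stable.

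The diagonal fit has zero penalty. A refitted column contributes at most
\begin{equation}\label{eq:refitcost}
h\{\ln^+(s_j^2/a)+1\}+\kappa_j(n-h)
\end{equation}
to $\cL$. Every fit satisfies $\cL\ge\sum_{k,j}\min\{\kappa_j^{(k)},0\}(n_k-h_k)$. As $n_k-h_k\le h_k$, the starting value exceeds this lower bound by at most $\sum_{k,j}h_kE_j^{(k)}$. Location updates do not increase $\cL$, and each performed move lowers it by more than $n_0$. This bounds the number of moves. The stopping rule is the definition of stability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}

\begin{proof}
Isolation preserves the masks, so in both cases it lowers $\cL$ by at most $n_0\le N$. In class $k$, the matrix $\Delta$ has entries
\[
\Delta_{jj}=a_ky(1+y),\qquad\Delta_{jl}=\Delta_{lj}=-\sigma_{jl},\qquad\Delta_{ll}=\frac{|\sigma_{jl}|}{1+y}\qquad(l\ne j),
\]
and all its other entries vanish. The move therefore lowers the penalty by exactly $4\lambda\rho_j$. By Lemma~\ref{lem:basic}(c), the contribution of each observation rises by at most
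\[
\ln(1+y+y^2)+\frac y{1+y}\le3\ln(1+y).
\]
Put $\xi=\rho_j/\sqrt{a_0}$ and $\tau=N/(\lambda\sqrt{a_0})$. By \eqref{eq:row}, $y\le\xi^2$, so $\ln(1+y)\le2\ln(1+\xi)$. We obtain $4\lambda\rho_j\le6N\ln(1+\xi)+N$, that is,
\[
\xi\le\tfrac32\tau\ln(1+\xi)+\tfrac14\tau.
\]
The inequality $1+\xi\le(1+3\tau)(1+\xi/(3\tau))$ gives $\ln(1+\xi)\le\ln(1+3\tau)+\xi/(3\tau)$. Substituting this yields $\xi\le\tau L$, which is the bound on $\rho_j$.

The bounds on the factors follow from \eqref{eq:factor}. The operator norm of a symmetric matrix is at most its largest absolute row sum, so the last bound follows from \eqref{eq:row}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cell}}

\begin{proof}
First, we compare a stable fit with its refit. For each row let $o=A_i\setminus\{j\}$, and define
\[
\beta_i=\Sigma_o^{-1}\Sigma_{o,j},\qquad C_i=\sigma_{jj}-\beta_i^\top\Sigma_{o,j}.
\]
If $o$ is empty, then $C_i=\sigma_{jj}$. The number $C_i$ is the quadratic form of $\Sigma$ at the vector equal to $1$ at $j$, to $-\beta_i$ on $o$, and to zero elsewhere. Hence
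\begin{equation}\label{eq:cond}
C_i\ge a\big(1+\|\beta_i\|_2^2\big).
\end{equation}
If $w_{ij}=1$, then $\ln|\Sigma_{A_i}/a|=\ln|\Sigma_o/a|+\ln(C_i/a)$, and the distance on $A_i$ is at least the distance on $o$. The refit does not change the terms indexed by $o$. By \eqref{eq:refitcost} and $0\le n-h-f_j\le h$, it raises the unpenalized objective of class $k$ by at most
\begin{equation}\label{eq:rise}
h(E_j-2)-\sum_iw_{ij}\ln(C_i/a).
\end{equation}
A refit in class $k$ alone lowers the penalty by
\[
4\lambda\sum_{l:\,l\ne j}\Big(\sqrt{S_{jl}}-\sqrt{S_{jl}-|\sigma_{jl}|}\Big)\ge2\lambda\sum_{l:\,l\ne j}\frac{|\sigma_{jl}|}{\sqrt{S_{jl}}},
\]
where $0/0=0$. Since $n_0\le2h$, stability implies
\begin{equation}\label{eq:key}
\sum_iw_{ij}\ln(C_i/a)+2\lambda\sum_{l:\,l\ne j}\frac{|\sigma_{jl}|}{\sqrt{S_{jl}}}\le hE_j.
\end{equation}
Every term on the left is nonnegative by \eqref{eq:cond}.

A refit in all classes lowers the penalty by $4\lambda\rho_j$. Summing \eqref{eq:rise} over the classes gives $4\lambda\rho_j\le\sum_{k'}h_{k'}E_j^{(k')}$. Together with Theorem~\ref{thm:shared}, this shows $\rho_j\le NL_j/\lambda$. By Cauchy--Schwarz and \eqref{eq:key},
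\begin{equation}\label{eq:R}
R_j\le\rho_j\sum_{l:\,l\ne j}\frac{|\sigma_{jl}|}{\sqrt{S_{jl}}}\le\frac{E_jL_j\,nN}{2\lambda^2}.
\end{equation}

Second, we bound the variance. The first sum in \eqref{eq:key} runs over at least $h$ retained cells, so some row has $C_i\le ae^{E_j}$. For this row, \eqref{eq:cond} gives $\|\beta_i\|_\infty\le e^{E_j/2}$. Therefore
\[
\sigma_{jj}=C_i+\beta_i^\top\Sigma_{o,j}\le ae^{E_j}+e^{E_j/2}R_j.
\]
With \eqref{eq:row} and \eqref{eq:R}, it follows that
\[
\sum_l|\sigma_{jl}|\le U_j\le ae^{E_j}+2e^{E_j/2}R_j\le V_j.
\]
Inserting this and \eqref{eq:R} into \eqref{eq:infl}, and using $12/\sqrt2<9$, gives
\begin{equation}\label{eq:second}
\sum_iw_{ij}(z_{ij}-\mu_j)^2\le nG_jV_j.
\end{equation}

Third, suppose $r\le n-h$. The column contains $h$ unaltered cells, and their variance is at most $(n/h)(s_j^\star)^2\le2(s_j^\star)^2$. This proves \eqref{eq:Eclean}. At least $h-r\ge1$ cells are both retained and unaltered. The Euclidean triangle inequality on those cells gives
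\begin{equation}\label{eq:tri}
\sqrt{h-r}\,|\mu_j-m_j^\star|\le\sqrt n\,s_j^\star+\Big(\sum_iw_{ij}(z_{ij}-\mu_j)^2\Big)^{1/2}.
\end{equation}
Combined with \eqref{eq:second}, this proves part 1.

Finally, suppose $r>n-h$. Replace $n-h+1$ cells of the column by $t,2t,\dots,(n-h+1)t$, where $t>M_0:=\max_i|z_{ij}^\star|$. Every mask retains a replaced cell. Since $h\ge2$, it also retains a second cell of the column, at distance at least $t-M_0$ from the first. Thus
\[
\sum_iw_{ij}(z_{ij}-\mu_j)^2\ge\frac{(t-M_0)^2}2,\qquad\bar z_j\ge\frac tn-M_0.
\]
Theorem~\ref{thm:shared} gives $R_j\le N^2L^2/\lambda^2$ for all $t$. As $t\to\infty$, the two inequalities in \eqref{eq:infl} force $\sigma_{jj}\to\infty$ and $\mu_j\to\infty$. This proves part 2.

If $\max_kr_k/n_k<\beta_0$, part 1 applies to all columns. At $\beta_0$, part 2 applies to a class attaining the minimum in \eqref{eq:beta}. In view of Theorem~\ref{thm:alg}, the last assertion follows.
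\end{proof}

\subsection{Proof of Theorem~\ref{thm:case}}

\begin{proof}
Suppose $r_k\le n-h$. Change the fit in class $k$ only, by retaining $h$ unaltered rows and taking $\mu=0$ and $\Sigma=aI$. No $S_{jl}$ increases, so the minimizer satisfies
\[
h\ln|\Sigma/a|+\sum_i\MD_i^2\le\frac1a\sum_i\|z_i^\star\|_2^2.
\]
The right side involves only the clean data of class $k$. Lemma~\ref{lem:basic}(a) bounds $\Sigma$. As $h>r_k$, the minimizer retains an unaltered row, and Lemma~\ref{lem:basic}(b) applied to that row bounds $\mu$.

If $r_k>n-h$, use the sequence from part 2 of Theorem~\ref{thm:cell}, which alters $n-h+1$ rows. The argument there relies only on Theorem~\ref{thm:shared} and Lemma~\ref{lem:infl}, and both cover casewise minimizers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
First, we prove the upper bounds. By \eqref{eq:Eclean}, all $E_j^{(k)}$ are at most $E_0=3+\kappa+\ln(2B^2)$. If $\lambda>0$, then $L_j\le E_0$, so $V_j^{(k)}\le C(1+\Lambda)$ and $G_j^{(k)}\le C\sqrt K$. The bounds involving $\Lambda$ follow from \eqref{eq:main}, \eqref{eq:gersh} and $h-r\ge\varepsilon n$.

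For any $\lambda\ge0$, refitting all columns of one class does not increase the penalty. By \eqref{eq:refitcost}, a minimizer therefore has $\sum_i[\ln|\Sigma_{A_i}|+\MD_i^2]\le hqE_0$ in each class. Lemma~\ref{lem:basic}(a) and (b) give
\[
\sigma_{jj}\le e^{qE_0},\qquad\sum_iw_{ij}(z_{ij}-\mu_j)^2\le hqE_0e^{qE_0}.
\]
The exponential bounds follow from $\lambda_{\max}(\Sigma)\le\operatorname{tr}\Sigma$ and \eqref{eq:tri}.

Second, we construct the contamination for the lower bounds. Note that $\varepsilon\le r/n<1/2$. Put $c_0=\ln(2B^2)+B^2+1$. Choose an integer $D=D(\varepsilon,\kappa,B)$ so large that, with $\delta=6\ln D/(\kappa D)$,
\begin{equation}\label{eq:D}
\varepsilon\kappa D\ge9,\qquad c_0+\ln\frac{64}\varepsilon\le\frac{\ln D}4,\qquad960\,\delta\sqrt D\ln D\le\varepsilon^2.
\end{equation}
These conditions imply $\delta<\varepsilon/12$. Let $T$ be the largest integer with $DT\le q$ and $24BD^22^T\le\sqrt\Lambda$. Then
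\begin{equation}\label{eq:T}
4^T\ge\tfrac14\min\big\{4^{q/D},\ \Lambda/(24BD^2)^2\big\},
\end{equation}
and $2^T\ge16/\varepsilon$ once $\min\{q,\Lambda\}$ is large enough. Choose disjoint blocks $J_1,\dots,J_T$ of $D$ variables each. Set $x_j=B2^t$ for $j\in J_t$, and $x_j=0$ outside the blocks. Replace $r$ rows of every class by $x$.

Consider the fit with $\mu=0$, $\Sigma=I+xx^\top$ and no flagged cells, in every class. Its determinant is at most $2B^2D4^T$, and all its squared distances are at most $B^2$. Its penalty is at most
\[
2\lambda\sqrt K\Big(\sum_j\sqrt{x_j}\Big)^2\le24\lambda\sqrt K\,BD^22^T\le N.
\]
Consequently, every minimizer has a class in which
\begin{equation}\label{eq:bench}
\sum_i\ell_i+Q+\kappa F\le n(T\ln4+\ln D+c_0),
\end{equation}
where $\ell_i=\ln|\Sigma_{A_i}|$, $Q=\sum_i\MD_i^2$ and $F=\sum_jf_j$. We work in this class from now on.

Third, we show that few cells are flagged. Call a column in one of the blocks \emph{light} if $f_j\le r/2$. A light column retains at least $r/2$ cells equal to $x_j$. It also retains at least $n-3r/2\ge r/2$ clean cells, all of which are at most $B\le x_j/2$. One of these two groups lies at distance at least $x_j/4$ from $\mu_j$. Lemma~\ref{lem:basic}(b) gives $\sigma_{jj}Q\ge\varepsilon nx_j^2/32$. With $M=1+32Q/(\varepsilon n)$, we get
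\begin{equation}\label{eq:light}
\sigma_{jj}\ge4^t/M\qquad\text{for every light }j\in J_t.
\end{equation}
Let $t_i$ be the largest $t$ such that row $i$ retains a light column of $J_t$, with $t_i=0$ if there is none. By Lemma~\ref{lem:basic}(a) and \eqref{eq:light},
\[
g_i:=\ell_i-t_i\ln4+\ln M\ge0.
\]
Let $F_i$ count the flagged cells of row $i$. At most $2F/(\varepsilon n)$ columns in the blocks fail to be light. Each column in a block above level $t_i$ either is one of them or is flagged in row $i$. Hence $D(T-t_i)\le F_i+2F/(\varepsilon n)$. Summing over $i$ and using \eqref{eq:D},
\[
(\ln4)\sum_i(T-t_i)\le\frac{3\ln4}{\varepsilon D}F\le\frac{\kappa F}2.
\]
Also $M\le(64/\varepsilon)(1+Q/(2n))$, so $n\ln M\le n\ln(64/\varepsilon)+Q/2$. Substituting these bounds in \eqref{eq:bench} and using \eqref{eq:D} again yields
\begin{equation}\label{eq:slack}
\sum_ig_i+\frac Q2+\frac{\kappa F}2\le\frac54\,n\ln D.
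\end{equation}
In particular, $Q\le3n\ln D$ and $F\le\delta nD/2$.

Fourth, we select a column of the top block. Suppose that more than $D/2$ columns of $J_T$ had $\sigma_{jj}>1+4\sqrt D\,4^T$. A row with $F_i\le D/4$ would retain at least $D/4$ of them. Lemma~\ref{lem:basic}(a) would give $|\Sigma_{A_i}|\ge D^{3/2}4^T$, and so $g_i\ge\frac32\ln D$. At most $4F/D\le2\delta n<n/6$ rows have $F_i>D/4$. Thus $\sum_ig_i>\frac54n\ln D$, contradicting \eqref{eq:slack}.

At least $D/2$ columns of $J_T$ therefore have $\sigma_{jj}\le5\sqrt D\,4^T$. One of them, say $j$, has $f_j\le2F/D\le\delta n$. This column is light, so \eqref{eq:light} gives
\[
\lambda_{\max}(\Sigma)\ge\sigma_{jj}\ge\frac{4^T}{1+96\varepsilon^{-1}\ln D}.
\]
With \eqref{eq:T}, this is the lower bound on $\mathcal B_\Sigma$.

Finally, we treat the location of the same column. Multiply \eqref{eq:normal} by $v^\top$, where $v=\Sigma e_j$. Lemma~\ref{lem:basic}(b) and Cauchy--Schwarz give
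\[
\Big|\sum_iw_{ij}(z_{ij}-\mu_j)\Big|=\Big|\sum_i(1-w_{ij})\,v^\top u_i\Big|\le\sqrt{f_j\sigma_{jj}Q}\le n2^T\sqrt{15\,\delta\sqrt D\ln D}\le\frac{\varepsilon n2^T}8.
\]
So $\mu_j$ is within $\varepsilon2^T/4$ of the mean $\bar z_j$ of the retained cells. At least $\varepsilon n/2$ of those cells equal $B2^T$ and the rest are at least $-B$, so $\bar z_j\ge\varepsilon B2^T/2-B$. Since $|m_j^\star|\le B$ and $2^T\ge16/\varepsilon$,
\[
\mu_j-m_j^\star\ge B\big(\varepsilon2^T/4-2\big)\ge\varepsilon2^T/8.
\]
Squaring and applying \eqref{eq:T} gives the lower bound on $\mathcal B_\mu$.
\end{proof}

\end{document}
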